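# Minimax-Optimal Continuous Losses for Training Through Predicted Constraints under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe AI systems often place a constrained optimizer behind a learned model. Training them by backpropagation requires a continuous substitute for the discontinuous loss of the chosen action. Kim et al. (2025) build one from two penalized optimal values and prove pointwise convergence, without a rate. We determine **how steep any such substitute must be**.

In our setting, the model predicts $n$ linear objective coefficients and $m\ge1$ constraint levels, with standard Gaussian noise. The action set is compact and contains an always-feasible default. The loss is 1-Lipschitz in the features that multiply the coefficients, and these features lie in the unit ball. No convexity is assumed. Let $D=\sqrt{nm}\,(G+\sqrt n)$, where $G$ bounds the noise-free gain over the default. We prove:

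1. A new **crossing loss** has mean error $\varepsilon$ and Lipschitz constant $O(D/\varepsilon)$.
2. For each small $\varepsilon$, there is a problem on which **every** locally Lipschitz loss with mean error $\varepsilon$ has mean gradient norm $\Omega(D/\varepsilon)$.
3. For $n=m=1$, the worst-case $L^p$ gradient norm of the best-tuned penalized loss is $\Theta(\varepsilon^{-2+1/p})$. It is therefore suboptimal for every $p>1$, and quadratically so in Lipschitz constant.

## 1 Introduction

A natural way to enforce safety requirements is to let a model predict the unknown parts of an optimization problem and let a solver choose the action. The loss of that action jumps when two actions tie or when a good action becomes infeasible. Kim et al. (2025, Section 4.1 and Theorem 2) make their safety framework trainable through an approximate loss with a tilt parameter $\lambda$ and a penalty parameter $\beta$. It extends the construction of Vlastelica et al. (2020) to nonconvex problems whose constraints depend on the prediction. They show that it is continuous, and that it converges to the true loss when first $\beta\to\infty$ and then $\lambda\to0$.

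How far can this theorem be improved? It cannot be made uniform. In fact, we give a problem for which no sequence of continuous losses converges at every prediction (Section 2.2). We therefore measure the **mean error** under Gaussian prediction noise, and ask how large the gradient must be for a given mean error.

Is a penalty the right way to handle predicted constraints? We use a different device: the loss tilts the constraints as well as the objective. One tilted problem favors actions whose loss is below a level $\tau$, and another favors actions whose loss is above it. The level at which their optimal values cross is the **crossing loss** (Section 3). In the setting of Assumption 1 below, it reaches mean error $\varepsilon$ with Lipschitz constant $O(D/\varepsilon)$. The proof rests on a bound for the sum of the *squared* jumps of the optimal action as the feasible set grows.

We then prove a matching lower bound, which gives a **scaling law** between accuracy and steepness (Section 4). For small $\varepsilon$, it is sharp up to a universal constant in $\varepsilon$, $n$, $m$ and $G$, and in every $L^p$ norm of the gradient. It also separates predicted constraints from predicted objectives. Without predicted constraints, the mean gradient norm can stay bounded as $\varepsilon\to0$. With one predicted constraint, it must grow like $1/\varepsilon$ in the worst case.

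Finally, we give a convergence rate for the **penalized loss** and determine its exact exponents for $n=m=1$ (Section 5). The table shows the worst-case orders in that case, at mean error $\varepsilon$.

| | Mean gradient norm | Mean squared gradient norm | Lipschitz constant |
|---|---|---|---|
| Penalized loss, best $(\lambda,\beta)$ | $\varepsilon^{-1}$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ |
| Crossing loss | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| Lower bound for any loss | $\varepsilon^{-1}$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |

Proofs are in Appendices A–E. Earlier work is discussed in Appendix F.

## 2 Preliminary

### 2.1 Problem Setup & Notations

Given a prediction $o=(a,b)\in\mathbb R^n\times\mathbb R^m$, the optimizer solves

$$
\min_{u\in\mathcal U}\ \bar J(u;o):=g(u)+\langle a,x(u)\rangle
\quad\text{subject to}\quad
\bar c_i(u;o):=c_i(u)-b_i\ge0,\quad i=1,\dots,m. \tag{1}
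$$

We call $x(u)\in\mathbb R^n$ the *feature* of the action $u$. The basic case is $x(u)=u$. An action incurs the loss $L(u)$. The *true loss* $L^*(o)$ is the smallest value of $L$ among the solutions of (1), as in Kim et al. (2025). The environment state is fixed and omitted from the notation, and $|\cdot|$ is the Euclidean norm.

**Assumption 1.**

1. $\mathcal U$ is a compact metric space with an isolated point $u_0$, the *default action*. The maps $g,x,c$ are finite and continuous on $\mathcal U\setminus\{u_0\}$. The default is always feasible, which we encode by $c_i(u_0)=+\infty$.
2. $g(u_0)=0$, $x(u_0)=0$ and $L(u_0)=0$. Moreover, $g\ge-G$ and $|x|\le1$.
3. $|L(u)-L(u')|\le|x(u)-x(u')|$ for all $u,u'$.

Let $\mathcal P(n,m,G)$ be the class of these problems, where $n,m\ge1$ and $G\ge0$. It contains nonconvex and mixed-integer problems, and it imposes no constraint qualification. Note that $|L|\le1$.

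Expectations and the norms $\|\cdot\|_p$ are taken over $o\sim\mathcal N(0,I_{n+m})$. A nonzero mean can be absorbed into $g$ and $c$. The *mean error* of a function $F$ is $\mathbb E|F-L^*|$. We put

$$
H(a):=\max_{u\in\mathcal U}\langle-a,x(u)\rangle\ge0,\qquad
w:=(\mathbb EH^2)^{1/2}\le\sqrt n,\qquad
D:=\sqrt{nm}\,(G+\sqrt n).
$$

Thus $w$ is a root-mean-square version of the Gaussian width of the features.

### 2.2 Penalized Loss and Pointwise Convergence

With a common weight $\beta$ for all constraints, the approximate loss of Kim et al. (2025) is

$$
\tilde L_{\lambda,\beta}:=\frac{W_\lambda-W_0}{\lambda},\qquad
W_t(o):=\min_{u\in\mathcal U}\Big[\bar J(u;o)+tL(u)+\beta\sum_{i=1}^m\big(b_i-c_i(u)\big)_+\Big]. \tag{2}
$$

In their convergence theorem, the required $\beta$ depends on both $\lambda$ and $o$. One might hope for a single schedule $\beta(\lambda)$ that works at every $o$. This is impossible, even with a different continuous loss.

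**Proposition 1.** *There is a problem in $\mathcal P(1,2,1)$ whose true loss is not the pointwise limit of any sequence of continuous functions.*

## 3 Our Loss: Dealing with Predicted Constraints

### 3.1 Crossing Loss

For real numbers $t$ and $\tau$, define the tilted problem

$$
V_t(\tau;o):=\min_{u\in\mathcal U}\Big\{\bar J(u;o)+t\big(L(u)-\tau\big)\ :\ \bar c_i(u;o)\ge t\big(L(u)-\tau\big)\ \text{ for all } i\Big\}. \tag{3}
$$

Fix $\lambda>0$. In $V_\lambda$, an action with loss below $\tau$ receives both a lower cost and looser constraints. In $V_{-\lambda}$, these advantages go to actions with loss above $\tau$.

The difference $V_\lambda-V_{-\lambda}$ is strictly decreasing in $\tau$ and changes sign in $[-1,1]$, possibly by a jump (Appendix C).

**Definition 1.** The *crossing loss* $\hat L_\lambda(o)$ is the unique number such that $V_\lambda(\tau;o)>V_{-\lambda}(\tau;o)$ for $\tau<\hat L_\lambda(o)$, and $V_\lambda(\tau;o)<V_{-\lambda}(\tau;o)$ for $\tau>\hat L_\lambda(o)$.

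**Theorem 1.** *For every problem in $\mathcal P(n,m,G)$ and every $0<\lambda\le1$, the crossing loss is $(1/\lambda)$-Lipschitz, and*

$$
\mathbb E|\hat L_\lambda-L^*|\ \le\ 3\lambda\sqrt m\;w\,(1+G+w)\ \le\ 6\lambda D .
$$

The definition does not use the distribution of $o$. If the density of $o$ is at most $M$ times the Gaussian density, the error bound holds with an extra factor $M$. This covers every bounded density with bounded support.

### 3.2 Evaluation and Gradient Computation

Bisection on $\tau$ evaluates $\hat L_\lambda(o)$ to precision $2^{-k}$ with $2k$ solves of (3).

When $\mathcal U$ is finite, the gradient is explicit. Write $\sigma(u):=\min_i\bar c_i(u;o)$. Expanding the condition $V_\lambda\le V_{-\lambda}$ gives

$$
\hat L_\lambda=\min_u\,\max\left\{L(u)-\frac{\sigma(u)}\lambda,\ \ \max_{u'}\,\min\Big\{L(u')+\frac{\sigma(u')}\lambda,\ \frac{L(u)+L(u')}2+\frac{\bar J(u;o)-\bar J(u';o)}{2\lambda}\Big\}\right\}.
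$$

So $\hat L_\lambda$ is piecewise linear. On each piece, its gradient is either $\pm1/\lambda$ in a single coordinate of $b$, or $(x(u)-x(u'))/(2\lambda)$ in $a$.

## 4 Scaling Law

No other loss is substantially flatter in the worst case. This remains true if the loss is tailored to the problem, may be arbitrarily expensive to compute, and is judged only by its mean gradient norm.

**Theorem 2.** *There is a universal constant $c_0>0$ with the following property. For all $n,m\ge1$, $G\ge0$ and $0<\varepsilon\le\varepsilon_0(n,m,G)$, there is a problem in $\mathcal P(n,m,G)$ with finitely many actions on which every locally Lipschitz $F$ with $\mathbb E|F-L^*|\le\varepsilon$ satisfies*

$$
\mathbb E|\nabla F|\ \ge\ c_0D/\varepsilon .
$$

Taking $\lambda=\varepsilon/(6D)$ in Theorem 1 gives the scaling law.

**Corollary 1.** *For all sufficiently small $\varepsilon$, depending on $n,m,G$, and all $1\le p\le\infty$,*

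$$
\frac{c_0D}{\varepsilon}\ \le\ \sup_{\mathcal P(n,m,G)}\ \inf\big\{\|\nabla F\|_p:\ F\text{ locally Lipschitz},\ \mathbb E|F-L^*|\le\varepsilon\big\}\ \le\ \frac{6D}{\varepsilon}.
$$

The growth at $p=1$ is caused by the predicted constraints. If there are none, Lemma 1 in Appendix B shows that (2) has mean error at most $\lambda w$ and mean gradient norm at most $w$, for every $\lambda$.

## 5 Exact Exponents for the Penalized Loss

Our simplest example is the *two-action problem*. It has $n=m=1$ and one action besides the default, with $g=0$, $x=1$, $c=0$ and $L=1$. Its true loss is $\mathbf 1[a<0,\ b\le0]$.

**Theorem 3.** *Let $1\le p\le\infty$. The constants $C_1,c_1>0$ below depend only on $n,m,G$.*

1. *For every problem in $\mathcal P(n,m,G)$ and all $0<\lambda\le1\le\beta$,*
$$
\mathbb E|\tilde L_{\lambda,\beta}-L^*|\le\lambda w+\frac{4\sqrt m\,(1+G+w)}{\beta},
\qquad
\|\nabla\tilde L_{\lambda,\beta}\|_p\le\frac{C_1\beta^{1-1/p}}{\lambda}.
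$$
*Hence mean error $\varepsilon$ is attainable with $\|\nabla\tilde L_{\lambda,\beta}\|_p=O(\varepsilon^{-2+1/p})$.*

2. *On the two-action problem, replace the penalty $\beta b_+$ of the non-default action by any real-valued function of $b$, and take any $\lambda>0$. For small $\varepsilon$, mean error at most $\varepsilon$ forces a Lipschitz constant of at least $c_1\varepsilon^{-2}$.*

3. *Let $\varepsilon$ be small, and suppose that $(\lambda,\beta)$ gives mean error at most $\varepsilon$ on all of $\mathcal P(1,1,G)$. Then $\|\nabla\tilde L_{\lambda,\beta}\|_p\ge c_1\varepsilon^{-2+1/p}$ on some problem in this class.*

Part 1 shows that, in mean, the two limits of Kim et al. (2025) may be taken jointly at any relative speed. Part 2 shows that reshaping the penalty does not remove the quadratic gap. An accurate penalty must rise by a constant over a distance of order $\varepsilon$, and (2) then divides this slope by $\lambda=O(\varepsilon)$.

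## 6 Conclusion

Under Assumption 1 and Gaussian prediction noise, the minimax steepness of a loss with small mean error $\varepsilon$ is $\Theta(\sqrt{nm}\,(G+\sqrt n)/\varepsilon)$. The crossing loss attains it in every $L^p$ norm.

The result has limitations. It concerns continuous predictions, and not the discrete classifier outputs that Kim et al. (2025) handle with virtual gradients. The hard problem in Theorem 2 depends on $\varepsilon$. The crossing loss needs a bisection, whereas (2) needs two solves, and the tilted problems may be harder for a solver than (1). We leave open whether a bounded number of solves can attain the same law.

# Appendix

## A Pointwise Convergence

*Proof of Proposition 1.* Enumerate the rationals in $[0,1]$ as $q_1,q_2,\dots$. The non-default actions form the compact set

$$
\{(q_k,1/k):k\ge1\}\ \cup\ \big([0,1]\times\{0\}\big).
$$

For such an action $(q,r)$, set $g=-r$, $c=(q,-q)$ and $x=L=1$.

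Consider the predictions $a=0$, $b=(y,-y)$ with $y\in[0,1]$. The action $(q,r)$ is feasible exactly when $q=y$. If $y=q_k$, the unique solution is $(q_k,1/k)$, so $L^*=1$. If $y$ is irrational, the default ties with $(y,0)$, so $L^*=0$.

On this segment, $L^*$ is the indicator of the rationals and is nowhere continuous. By Baire's theorem, a pointwise limit of continuous functions on a segment has a point of continuity. ∎

## B Motion of the Optimal Action

This section bounds how the optimal action responds to three changes: a tilt of the objective, a growing feasible set, and a tilt of the constraints. We use two elementary facts.

**Uniqueness.** For a fixed nonempty compact feasible set, the optimal value is concave in $a$, and the feature of each minimizer is a supergradient. Hence, for almost every $a$, all minimizers have the same feature, which is the gradient of the value. By Assumption 1, they also have the same loss.

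**Diagonal decomposition.** Write $b=b^\perp+s(1,\dots,1)$ with $b^\perp$ orthogonal to $(1,\dots,1)$. Then $a$, $b^\perp$ and $s$ are independent. Since $s\sim\mathcal N(0,1/m)$, its density is at most $\sqrt{m/2\pi}$.

### B.1 Tilting the objective

**Lemma 1.** *Let $A\subset\mathcal U$ be nonempty and compact. Let $X_t(a)$ be the feature of a minimizer of $\bar J+tL$ over $A$. Then $\mathbb E|X_\lambda-X_0|\le\lambda w$ for every $\lambda>0$.*

*Proof.* Fix a probability measure $\nu$ with support $A$ and a temperature $T>0$. Let $M_t(a)$ be the mean of $x$ under the probability measure proportional to $e^{-(\bar J+tL)/T}\nu$. With covariances taken under this measure,

$$
\partial_tM_t=-\frac{\operatorname{Cov}(x,L)}T,\qquad
\operatorname{div}_aM_t=-\frac{\operatorname{tr}\operatorname{Cov}(x)}T .
$$

For two independent draws $u,u'$, the vector $\operatorname{Cov}(x,L)$ is half the mean of $(x(u)-x(u'))(L(u)-L(u'))$. Likewise, $\operatorname{tr}\operatorname{Cov}(x)$ is half the mean of $|x(u)-x(u')|^2$. Assumption 1 therefore gives $|\partial_tM_t|\le-\operatorname{div}_aM_t$. By Gaussian integration by parts,

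$$
\mathbb E|\partial_tM_t|\le\mathbb E\langle-a,M_t\rangle\le\mathbb EH\le w .
$$

Thus $\mathbb E|M_\lambda-M_0|\le\lambda w$. As $T\to0$, the measure concentrates on every neighborhood of the set of minimizers. By uniqueness, $M_t\to X_t$ almost surely for $t\in\{0,\lambda\}$, and bounded convergence completes the proof. ∎

Without constraints, (2) has gradient $(X_\lambda-X_0)/\lambda$, and its value lies between the losses of the two minimizers. This proves the last statement of Section 4.

### B.2 Growing the feasible set

**Lemma 2.** *Let $u_0,u_1,\dots,u_N$ be a sequence of actions that starts at the default and does not depend on $a$. Let $X_j(a)$ be the feature of a minimizer of $\bar J$ over $\{u_0,\dots,u_j\}$. Then*

$$
\mathbb E\sum_{j=1}^N|X_j-X_{j-1}|^2\ \le\ 2w(G+w).
$$

*Proof.* Let $v_j(a)$ be the optimal value over $\{u_0,\dots,u_j\}$, and put $f_j:=v_{j-1}-v_j\ge0$. The function $f_j$ is Lipschitz. Almost everywhere, $\nabla f_j=X_{j-1}-X_j$, and this vector vanishes unless $X_j=x(u_j)$. Consequently,

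$$
|X_j-X_{j-1}|^2=|X_{j-1}|^2-|X_j|^2-2\langle\nabla f_j,\,x(u_j)\rangle .
$$

The vector $x(u_j)$ is deterministic, so Gaussian integration by parts gives

$$
-\mathbb E\langle\nabla f_j,x(u_j)\rangle=\mathbb E\big[f_j\,\langle-a,x(u_j)\rangle\big]\le\mathbb E[f_jH].
$$

Now sum over $j$. The squared norms telescope to $-|X_N|^2\le0$, and $\sum_jf_j=-v_N\le G+H$. The total is at most $2\,\mathbb E[H(G+H)]\le2w(G+w)$. ∎

### B.3 Tilting the constraints

Let $\ell_t(\tau;o)$ be the loss of a minimizer of $\bar J$ subject to $\bar c_i\ge t(L-\tau)$ for all $i$. Only the constraints are tilted here, and $\ell_0$ does not depend on $\tau$.

**Lemma 3.** *For every problem in $\mathcal P(n,m,G)$ and every $\lambda>0$,*

$$
\mathbb E\int\mathbf 1\big[\ell_\lambda(\tau)<\tau<\ell_0\big]\,d\tau\ \le\ \lambda\sqrt{\frac m{2\pi}}\;w(G+w).
$$

*Proof.* Fix $b^\perp$ and put $e(u):=\min_i(c_i(u)-b_i^\perp)$. An action is feasible exactly when

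$$
e(u)-tL(u)\ \ge\ s-t\tau. \tag{4}
$$

By the diagonal decomposition, it suffices to prove

$$
\mathbb E_a\iint\mathbf 1\big[\ell_\lambda(\tau)<\tau<\ell_0\big]\,ds\,d\tau\ \le\ \lambda w(G+w). \tag{5}
$$

**Step 1: finitely many actions with distinct values of $e$.** Break ties in $\bar J$ by a fixed order. Call $t$ *exceptional* if two of the numbers $e(u)-tL(u)$ coincide. There are finitely many exceptional values.

For any other $t$, list the actions in decreasing order of $e-tL$. The list starts at $u_0$ and does not depend on $a$, $s$ or $\tau$. By (4), every feasible set is an initial segment of it.

For $u\ne u_0$, consider the best action that precedes $u$ in the list, and the best action up to and including $u$. Let $I_t(u)$ be the closed interval between their losses. If it has positive length, then $L(u)$ is one of its endpoints. Lemma 2 and Assumption 1 give

$$
\mathbb E_a\sum_{u\ne u_0}|I_t(u)|^2\le2w(G+w). \tag{6}
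$$

Now fix $(a,s,\tau)$ and let $t$ run from $0$ to $\lambda$. Discard the finitely many $\tau$ in $L(\mathcal U)$. An action $u\ne u_0$ then changes feasibility only at the time $t_u$ defined by

$$
s=e(u)-t_u\big(L(u)-\tau\big).
$$

For $(s,\tau)$ outside finitely many lines, no $t_u$ equals $0$, $\lambda$ or an exceptional value. In particular, the times $t_u$ are distinct.

If $\ell_\lambda(\tau)<\tau<\ell_0$, the loss of the optimal action must jump across $\tau$ at one of these times. Thus $t_u\in(0,\lambda)$ and $\tau\in I_{t_u}(u)$ for some $u$.

For each $u$, change variables from $s$ to $t=t_u$. The Jacobian is $|L(u)-\tau|$, so the double integral in (5) is at most

$$
\sum_{u\ne u_0}\int_0^\lambda\!\int_{I_t(u)}|L(u)-\tau|\,d\tau\,dt
=\frac12\int_0^\lambda\sum_{u\ne u_0}|I_t(u)|^2\,dt .
$$

Taking expectations and using (6) proves (5).

**Step 2: general action sets.** Choose increasing finite sets $\mathcal U_k\ni u_0$ with dense union. On $\mathcal U_k$, choose $e_k$ with distinct values and $e-1/k\le e_k\le e$. Step 1 applies to these problems, whose widths are at most $w$.

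Fix $\tau$ and $t\in\{0,\lambda\}$. For each $a$, the optimal value of the original problem is nondecreasing in $s$. Hence, at almost every $(a,s)$, the value is continuous in $s$ and the optimal feature is unique. Consider such a point.

A minimizer at any $s'>s$ has positive slack at $s$. It is therefore a limit of actions that are feasible at $s$ in the finite problems. Conversely, actions feasible in the finite problems are feasible in the original one. Letting $s'\downarrow s$, we see that the finite optimal values converge to the original value.

Every limit point of the finite minimizers is then a minimizer, so their losses converge to $\ell_t(\tau)$. The event in (5) is defined by strict inequalities, and Fatou's lemma finishes the proof. ∎

## C Construction of the Crossing Loss

We first check Definition 1. The minimum in (3) is attained, because the feasible set is compact and contains $u_0$. As $\tau$ increases, the feasible set of $V_\lambda$ grows and its objective strictly decreases. The opposite holds for $V_{-\lambda}$. So $V_\lambda-V_{-\lambda}$ is strictly decreasing.

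Suppose a minimizer $u$ of $V_\lambda(\tau)$ has $L(u)\ge\tau$. Then $u$ is feasible for $V_{-\lambda}(\tau)$ at no greater cost. That is,

$$
L(u)\ge\tau\quad\Longrightarrow\quad V_\lambda(\tau)\ge V_{-\lambda}(\tau). \tag{7}
$$

This applies at $\tau=-1$. The symmetric argument gives $V_\lambda(1)\le V_{-\lambda}(1)$. Hence $\hat L_\lambda$ is well defined and lies in $[-1,1]$.

*Proof of Theorem 1.*

**Step 1: Lipschitz constant.** Let $r=|o-o'|$. Moving from $o$ to $o'$ changes $\bar J$ and each $\bar c_i$ by at most $r$. Raising $\tau$ by $r/\lambda$ compensates for this change in both the objective and the constraints:

$$
V_\lambda(\tau+r/\lambda;o')\le V_\lambda(\tau;o),\qquad
V_{-\lambda}(\tau+r/\lambda;o')\ge V_{-\lambda}(\tau;o).
$$

Letting $\tau\downarrow\hat L_\lambda(o)$ gives $\hat L_\lambda(o')\le\hat L_\lambda(o)+r/\lambda$. Now exchange $o$ and $o'$.

**Step 2: mean error.** Replace $g$ by $g+\lambda L$. The new problem lies in $\mathcal P(n,m,G+1)$ and has the same $w$. Let $\ell_t(\tau)$ refer to this new problem.

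Then $\ell_0$ is the loss of a minimizer of $\bar J+\lambda L$ under the original constraints. Lemma 1, applied for each fixed $b$, gives $\mathbb E|L^*-\ell_0|\le\lambda w$.

Also, $\ell_\lambda(\tau)$ is the loss of a minimizer of $V_\lambda(\tau)$. By (7), $\tau>\hat L_\lambda$ implies $\ell_\lambda(\tau)<\tau$. Therefore

$$
(\ell_0-\hat L_\lambda)_+=\int\mathbf 1[\hat L_\lambda<\tau<\ell_0]\,d\tau\ \le\ \int\mathbf 1[\ell_\lambda(\tau)<\tau<\ell_0]\,d\tau .
$$

Lemma 3 now yields

$$
\mathbb E(L^*-\hat L_\lambda)_+\le\lambda w+\lambda\sqrt{m/2\pi}\;w(1+G+w).
$$

Replacing $L$ by $-L$ changes the sign of $\hat L_\lambda$. By uniqueness, it also changes the sign of $L^*$ almost everywhere. So the same bound holds for $\mathbb E(\hat L_\lambda-L^*)_+$.

Adding the two bounds and using $2+\sqrt{2/\pi}<3$ gives the first inequality of the theorem. The second follows from $w\le\sqrt n$ and $n\ge1$. ∎

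## D Scaling Law

The hard problem has many levels of actions. Each level is slightly cheaper than the previous one, and its features have the opposite parity on a fine lattice. Unlocking one more level then changes the loss by $h$, while the objective changes only by order $h^2/\sqrt n$.

### D.1 The lattice problem

Given a small $h>0$ and a grid size $\eta>0$, put

$$
\rho:=8\sqrt n,\qquad
\delta:=\frac{2\rho h^2}{n}=\frac{16h^2}{\sqrt n},\qquad
R:=G+\frac{\sqrt n}{128},\qquad
K:=\lfloor R/\delta\rfloor .
$$

The *level* of $z\in\mathbb Z^m$ is $k(z):=\lfloor K/2\rfloor-\sum_iz_i$. Call $z$ *admissible* if $0\le k(z)\le K$ and $\max_i|\eta z_i|\le5\sqrt m$.

The non-default actions are the pairs $(x,z)$ such that $z$ is admissible, $x\in h\mathbb Z^n$, $|x|\le1$ and $\sum_jx_j/h\equiv k(z)\pmod 2$. The feature of $(x,z)$ is $x$, and

$$
g=\frac\rho2|x|^2+\frac{\sqrt n}{128}-k(z)\delta,\qquad c=\eta z,\qquad L=h\,\mathbf 1[k(z)\text{ is odd}].
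$$

We have $g\ge-G$. Two actions with different losses have features of different parity, which are at distance at least $h$. So the problem lies in $\mathcal P(n,m,G)$. Completing the square gives

$$
\bar J=\frac\rho2\Big|x+\frac a\rho\Big|^2-\frac{|a|^2}{2\rho}+\frac{\sqrt n}{128}-k(z)\delta. \tag{8}
$$

Let $\xi(a)$ be the smallest distance from a coordinate of $-a/(\rho h)$ to $\mathbb Z+\frac12$. Call $a$ *good* if

$$
\sqrt n/2\le|a|\le4\sqrt n\qquad\text{and}\qquad\xi(a)<2/n .
$$

**Lemma 4.** *For all sufficiently small $h$, the vector $a$ is good with probability at least $1/16$. If $a$ is good and $z(b):=(\lceil b_i/\eta\rceil)_{i\le m}$ is admissible, then*

$$
L^*(a,b)=h\,\mathbf 1[k(z(b))\text{ is odd}].
$$

*Proof.* Since $\mathbb E|a|^4\le3n^2$, the Paley–Zygmund inequality gives $\Pr(|a|^2\ge n/4)\ge3/16$. Markov's inequality gives $\Pr(|a|>4\sqrt n)\le1/16$.

As $h\to0$, the fractional parts of the coordinates of $a/(\rho h)$ tend to independent uniform variables. Hence $\Pr(\xi\ge2/n)\to(1-4/n)_+^n\le e^{-4}$. This proves the first claim.

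Let $a$ be good. Take a lattice point nearest to $-a/\rho$, and form a second point by rounding the coordinate that attains $\xi$ in the other direction. The two points have opposite parity. The first term of (8) increases from one to the other by

$$
\frac{\rho h^2}2\Big[\big(\tfrac12+\xi\big)^2-\big(\tfrac12-\xi\big)^2\Big]=\rho h^2\xi<\delta. \tag{9}
$$

Both points are within $h\sqrt n$ of $-a/\rho$, and $|a|/\rho\le1/2$. So both lie in the unit ball for small $h$.

The action $(x,z)$ is feasible exactly when $z\ge z(b)$ coordinatewise. The highest feasible level is therefore $k(z(b))$, and one of our two points has the parity of that level. By (8) and (9), the corresponding action beats every action of a lower level. Its cost is at most $\rho nh^2/2-\sqrt n/128$, so for small $h$ it also beats the default. ∎

### D.2 Proof of Theorem 2

Take

$$
h:=1152\,\varepsilon,\qquad\eta:=\frac{16\sqrt m}K,\qquad r:=\frac\eta{4m}.
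$$

As $\varepsilon\to0$, we have $K\to\infty$ and $\eta\to0$.

**Step 1: disjoint boxes around the jumps.** Consider the set of $b$ for which exactly one coordinate is within $r$ of $\eta\mathbb Z$. Its probability tends to $\frac12(1-\frac1{2m})^{m-1}\ge\frac14$. It is a disjoint union of boxes. Each box has length $2r$ in one direction $i$ and is bisected by a grid hyperplane. The vector $z(b)$ is constant on each half, and the levels on the two halves differ by one.

Keep the boxes that meet

$$
B:=\Big\{b:\ \Big|\sum_ib_i\Big|\le4\sqrt m,\ \ |b|\le4\sqrt m\Big\}.
$$

Markov's inequality gives $\Pr(B)\ge7/8$. For small $\varepsilon$, the following statements hold.

- The kept boxes have total probability at least $1/9$.
- The Gaussian density varies by a factor of at most $2$ on each kept box.
- The vector $z(b)$ is admissible throughout each kept box. Indeed, $|\sum_iz_i(b)|\le K/4+2m$ and $|\eta z_i(b)|\le4\sqrt m+2\eta$.

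**Step 2: the cost of one box.** Fix a good $a$, a kept box, and a segment $S$ that crosses the box in its direction $i$. By Lemma 4, $L^*$ equals $0$ on one half of $S$ and $h$ on the other. For $y$ in the first half, let $y'$ be its translate by $r$ along $S$. Then

$$
h\le|F-L^*|(y)+|F-L^*|(y')+\int_S|\partial_{b_i}F| .
$$

Integrating over $y$ gives

$$
hr\le\int_S\big(|F-L^*|+r\,|\partial_{b_i}F|\big).
$$

So the Lebesgue average of the integrand over the box is at least $h/2$, and its Gaussian average is at least $h/4$.

**Step 3: summation.** We have $|\partial_{b_i}F|\le|\nabla F|$ almost everywhere. Summing over the kept boxes and integrating over good $a$, we obtain

$$
\varepsilon+r\,\mathbb E|\nabla F|\ \ge\ \frac1{16}\cdot\frac19\cdot\frac h4=2\varepsilon .
$$

Hence $\mathbb E|\nabla F|\ge\varepsilon/r=\varepsilon\sqrt m\,K/4$. Finally, $K\ge R/(2\delta)=R\sqrt n/(32h^2)$ and $R\ge(G+\sqrt n)/128$. Substituting $h=1152\,\varepsilon$ gives $\mathbb E|\nabla F|\ge c_0D/\varepsilon$ with a universal $c_0$. ∎

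## E The Penalized Loss

This section proves Theorem 3.

### E.1 Upper bounds (Part 1)

For $t\in\{0,\lambda\}$, let $v_t$ be the minimum of $\bar J+tL$ under the constraints of (1). Clearly $W_t\le v_t$. Fix $a$ and $b^\perp$. As functions of $s$, both $v_t$ and $W_t$ are nondecreasing, with values in $[-(1+G+H),0]$.

Suppose $W_t(s)<v_t(s)$. A minimizer for $W_t$ then has a largest constraint violation $r>0$, and it is feasible at $s-r$. Therefore

$$
v_t(s-r)+\beta r\le W_t(s)<v_t(s).
$$

Apply the one-dimensional Hardy–Littlewood inequality to the Stieltjes measure of $v_t$. It shows that such $s$ form a set of Lebesgue measure at most $2(1+G+H)/\beta$. Hence

$$
\Pr\big(W_0\ne v_0\ \text{ or }\ W_\lambda\ne v_\lambda\big)\le\frac{4\sqrt{m/2\pi}\,(1+G+w)}{\beta}.
$$

On this event the error is at most $2$, since $|\tilde L_{\lambda,\beta}|\le1$.

Outside this event, $\tilde L_{\lambda,\beta}=(v_\lambda-v_0)/\lambda$. This quotient lies between $L^*$ and the loss of a minimizer for $v_\lambda$. By Lemma 1, applied for each $b$, its mean distance from $L^*$ is at most $\lambda w$. Since $8/\sqrt{2\pi}<4$, the error bound follows.

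For the gradient, we have $|\nabla_aW_t|\le1$ and $0\le\partial_{b_i}W_t\le\beta$ almost everywhere. Integrating along the diagonal gives

$$
\mathbb E|\nabla_bW_t|\le\mathbb E\sum_i\partial_{b_i}W_t\le\sqrt{m/2\pi}\,(1+G+w).
$$

Combining this with $|\nabla_bW_t|\le\beta\sqrt m$ gives $\|\nabla W_t\|_p=O(\beta^{1-1/p})$. The bound for $\tilde L_{\lambda,\beta}$ follows from (2). ∎

### E.2 Arbitrary penalties (Part 2)

With a penalty $\phi(b)$, the approximate loss of the two-action problem is

$$
F(a,b)=\psi\big(a+\phi(b)\big),\qquad\psi(y):=\min\{1,\ (-y/\lambda)_+\}.
$$

Assume that $\mathbb E|F-L^*|\le\varepsilon$ with $\varepsilon$ small. Below, $C$ is a sufficiently large universal constant.

Let $b\le0$ and $0<a<\min(\lambda,1)/4$. The values of $F$ at $(\pm a,b)$ differ by at most $1/2$, while those of $L^*$ differ by $1$. Integrating over these points gives

$$
\lambda\le C\varepsilon\le1. \tag{10}
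$$

If $b<0$ and $\phi(b)\ge1$, the error equals $1$ for all $a\in(-1,0)$. If $b>0$ and $\phi(b)\le2$, it equals $1$ for all $a<-3$. Both sets of $b$ must therefore have probability $O(\varepsilon)$. So there are points

$$
-C\varepsilon<b_-<0<b_+<C\varepsilon\qquad\text{with}\qquad\phi(b_-)<1,\quad\phi(b_+)>2. \tag{11}
$$

Suppose now that $F$ is $\Lambda$-Lipschitz. Given $b$ and $b'$, take $a=-\lambda-\min\{\phi(b),\phi(b')\}$. Comparing $F(a,b)$ with $F(a,b')$ gives

$$
\min\big\{1,\ |\phi(b)-\phi(b')|/\lambda\big\}\le\Lambda|b-b'| .
$$

Thus $\phi$ is $\lambda\Lambda$-Lipschitz on intervals shorter than $1/\Lambda$, and hence on all of $\mathbb R$. By (10) and (11), $1\le2C\varepsilon\lambda\Lambda\le2C^2\varepsilon^2\Lambda$. ∎

### E.3 All moments (Part 3)

The two-action problem belongs to $\mathcal P(1,1,G)$. Applying (10) and (11) to $\phi(b)=\beta\max(b,0)$ gives $\lambda\le C\varepsilon$ and $\beta\ge2/(C\varepsilon)$.

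Take the lattice problem of Section D.1 with

$$
n=m=1,\qquad h=\lambda,\qquad\eta=2\delta/\beta .
$$

Here $\delta=16\lambda^2$. For small $\varepsilon$, the admissible $z$ are $K+1$ consecutive integers. The points $\eta z$ span an interval $I\subset[-1,1]$ of length $K\eta\ge R/\beta$.

Let $a$ be good, and let $b=\eta z$ with $z$ admissible. Compare the best action of level $k(z)$ with the other actions, in either minimization in (2).

- Parity can favor another level by at most $\delta/4$. This follows from (9) and $\xi\le1/2$.
- The term $\lambda L$ can favor another level by at most $\lambda h=\delta/16$.
- A level that is $j\ge1$ steps lower costs an extra $j\delta$.
- A level that is $j\ge1$ steps higher saves $j\delta$, but pays the penalty $\beta j\eta=2j\delta$.

The default also loses for small $\varepsilon$, as in Lemma 4. Both minimizations therefore select level $k(z)$, on which $L$ is constant. It follows that

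$$
\tilde L_{\lambda,\beta}(a,\eta z)=h\,\mathbf 1[k(z)\text{ is odd}].
$$

The loss alternates between $0$ and $h$ at consecutive grid points. So the Lebesgue average of $|\partial_b\tilde L_{\lambda,\beta}|$ over $I$ is at least $h/\eta=\beta/(32\lambda)$.

The Gaussian density is bounded below on $I$, and $a$ is good with probability at least $1/16$. Jensen's inequality gives

$$
\|\nabla\tilde L_{\lambda,\beta}\|_p=\Omega\big(\beta^{-1/p}\cdot\beta/\lambda\big)=\Omega\big(\varepsilon^{-2+1/p}\big).\qquad∎
$$

## F Related Works

**Losses from differences of optimal values.** Differentiating through an optimizer by perturbing its objective appears in Domke (2010) and Vlastelica et al. (2020). The closest quantitative work is Huang and Gupta (2024). They study backward and central differences for a linear objective over a fixed feasible set, and obtain Lipschitz losses with vanishing expected error. Without constraints, the crossing loss reduces to such a central difference. Liu (2026) reviews the discontinuity of the true loss for linear objectives. In bilevel optimization, Kwon et al. (2024) analyze a similar difference under error-bound conditions, which we do not assume.

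**Predicted constraints.** Paulus et al. (2021) and Hu et al. (2023) propose training methods for integer linear programs with predicted constraints. Kim et al. (2025) treat general continuous objectives and constraints, and prove qualitative convergence of (2). We are not aware of earlier matching bounds on accuracy and steepness with predicted constraints. Section E.1 is a quantitative form of two classical facts: inequality-constrained problems are calm for almost every right-hand side (Clarke, 1976), and calmness corresponds to exact penalization (Burke, 1991).

**Pareto curves and nested sets.** Lemma 2 concerns the Pareto curve of a problem with one randomly tilted objective. Beier et al. (2007) bound the expected *number* of Pareto points for integer problems. That number is unbounded in our class, and we bound the sum of squared steps instead. Telescoping optimal values along nested sets also drives the Steiner-point analysis of Bubeck et al. (2020).

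**Other borrowed ideas.** The proof of Lemma 1 adapts the soft-maximum calculation used for the Sudakov–Fernique inequality (Chatterjee, 2005). Shifting several criteria by one scalar is the idea behind the scalarization of Pascoletti and Serafini (1984). Moving each level set of the loss at its own speed, as in Lemma 3, is related to the transport-collapse construction of Brenier (1984).
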